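\documentclass[a4paper,onecolumn,aps,nofootinbib,tightenlines,11pt,notitlepage,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\M}{\mathbb{M}}
\newcommand{\DM}{D^{\M}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\begin{document}

\title{\Large On the Extent of Superadditivity of Measured Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The measured relative entropy is superadditive on tensor products, and Berta, Fawzi and Tomamichel showed that the measured relative entropy of recovery is superadditive too. We determine by how much these inequalities can be exceeded. For any $k$ pairs of finite-dimensional states, the measured relative entropy of the product is at most $\frac12\log k+7$ times the sum of the individual values, whatever the dimensions and spectra. For $k$ copies of one pair, the best factor is $\frac12\log(3k)-\frac13+o(1)$ as $k\to\infty$, and explicit qubit states approach this value. Hence, to multiply the single-copy Stein exponent by $g$ one must measure $\Omega(e^{2g})$ copies jointly. The same bounds and the same best factor hold for the measured relative entropy of recovery. Finally, for every pair with finite relative entropy, we give a single-letter expression that determines the $k$-copy measured relative entropy up to universal constant factors, and to leading order whenever the gain over single-copy measurements is large.
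\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Measured Relative Entropy of Product States}

Independent quantum systems can reveal more when measured together than when measured one at a time. For the task of telling two states apart, this effect is quantified by the measured relative entropy of Donald~\cite{donald} and Hiai and Petz~\cite{hiaipetz}. For density operators $\rho$ and $\sigma$ it is
\begin{align}
\DM(\rho\|\sigma):=\sup_M D(P\|Q)\,,\qquad P(x)=\tr[M(x)\rho]\,,\quad Q(x)=\tr[M(x)\sigma]\,,
\end{align}
where $M$ runs over positive operator valued measures (POVMs) with finitely many outcomes and $D(P\|Q)=\sum_xP(x)\log\frac{P(x)}{Q(x)}$. All Hilbert spaces are finite-dimensional and $\log$ is the natural logarithm. The quantity is finite exactly when the support of $\rho$ lies in that of $\sigma$, written $\rho\ll\sigma$. In that case we restrict to the support of $\sigma$ and assume $\sigma>0$.

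Our starting point is the variational expression
\begin{align}\label{eq:var}
\DM(\rho\|\sigma)=\sup_{\omega>0}\ \tr[\rho\log\omega]-\tr[\sigma(\omega-1)]\,,
\end{align}
established by Berta, Fawzi and Tomamichel~\cite[Lem.~1 and Thm.~2]{bft}, building on Petz~\cite{petzbook}. We also use the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. It is multiplicative, and $\sqrt F$ is the minimum of $\sum_x\sqrt{P(x)Q(x)}$ over measurements~\cite{fuchs}. In particular,
\begin{align}\label{eq:fid}
-\log F(\rho,\sigma)\le\DM(\rho\|\sigma)\,.
\end{align}

Product measurements show that $\DM$ is superadditive on tensor products. In~\cite[Prop.~9]{bft}, the expression~\eqref{eq:var} is used to transfer this property to the measured relative entropy of recovery, and the method has since been extended to other families of convex sets~\cite{fffaep}. We ask how far superadditivity is from equality. Define the $k$-copy rate and the largest $k$-copy gain by
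\begin{align}
R_k(\rho\|\sigma):=\frac1k\DM\big(\rho^{\otimes k}\big\|\sigma^{\otimes k}\big)\,,\qquad
G_k:=\sup_{\rho\ll\sigma,\ \rho\ne\sigma}\frac{R_k(\rho\|\sigma)}{\DM(\rho\|\sigma)}\,,
\end{align}
where the supremum includes all dimensions. For states of full support, Hayashi's theorem~\cite[Sec.~V]{hayashi} identifies $R_k$ as the Stein exponent per copy when blocks of $k$ copies are measured jointly, even if each measurement may depend on earlier outcomes.

Hiai and Petz~\cite{hiaipetz} showed that $R_k$ converges to its upper bound, Umegaki's relative entropy $D(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)]$. This does not bound $G_k$, because $D/\DM$ is unbounded already for qubits. Reverse Pinsker inequalities~\cite{audenaert} bound that ratio in terms of the smallest eigenvalue of $\sigma$. For Gaussian states under Gaussian measurements, non-additivity was recently analyzed in~\cite{girardi}. We are not aware of an earlier result showing that even $G_2$ is finite.

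We prove that $\frac12\log(3k)-\frac13\le G_k\le\frac12\log k+7$ for all $k$ (Theorem~\ref{th:reverse} and Proposition~\ref{pr:qubit}), and that the lower bound is exact up to $o(1)$ (Theorem~\ref{th:exact}). Section~\ref{sec:further} treats individual pairs of states and the relative entropy of recovery.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Reversing Superadditivity}

We split Umegaki's relative entropy into an integral of $\chi^2$-divergences and a remainder. Up to a fidelity term, the remainder is comparable to $\DM$. Since $D$ and $\log F$ are additive, it then suffices to control the $\chi^2$-divergences on tensor products.

\subsection{A Family of $\chi^2$-Divergences}

Fix states $\rho$ and $\sigma>0$, and write
\begin{align}
\kappa:=\DM(\rho\|\sigma)\,,\qquad\Delta:=\rho-\sigma\,,\qquad\mu:=\tfrac13\rho+\tfrac23\sigma\,.
\end{align}
The weight $\frac13$ is borrowed from a standard proof of Pinsker's inequality (see, e.g.,~\cite[Thm.~4.2]{jaksic}). For Hermitian $\tau$ and $u\in[0,1]$, let $A_{\tau,u}(a):=(1-u)a\tau+u\tau a$. In the Hilbert--Schmidt inner product,
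\begin{align}
\langle a,A_{\tau,u}a\rangle=(1-u)\tr[\tau a^\dagger a]+u\tr[\tau aa^\dagger]\,.
\end{align}
With matrix elements taken in an eigenbasis of $\mu$, we define
\begin{align}\label{eq:chi}
\chi_u:=\langle\Delta,A_{\mu,u}^{-1}\Delta\rangle=\sum_{i,j}\frac{|\Delta_{ij}|^2}{u\mu_i+(1-u)\mu_j}
=\max_a\ 2\operatorname{Re}\tr[\Delta a]-\langle a,A_{\mu,u}a\rangle\,.
\end{align}
These quadratic forms are the building blocks of the monotone metrics~\cite{petzmetric,lesniewski}. Note that $\chi_u=\chi_{1-u}$. The maximizer is $a_u=A_{\mu,u}^{-1}\Delta$, which need not be Hermitian. It satisfies $\tr[\mu a_u]=\tr\Delta=0$ and $\tr[\Delta a_u]=\chi_u$, so that
\begin{align}\label{eq:moments}
\tr[\rho a_u]=\tfrac23\chi_u\,,\qquad\tr[\sigma a_u]=-\tfrac13\chi_u\,,\qquad\langle a_u,A_{\mu,u}a_u\rangle=\chi_u\,.
\end{align}

Next, let $E_\gamma:=\tr(\rho-\gamma\sigma)_+$ for $\gamma\ge1$ and $E_\gamma:=\tr(\gamma\sigma-\rho)_+$ for $0\le\gamma<1$. These hockey-stick divergences do not increase under measurements, and they vanish for large $\gamma$. Frenkel's formula~\cite{frenkel} (see also~\cite{hirche}) states that
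\begin{align}\label{eq:frenkel}
D(\rho\|\sigma)=\int_0^\infty E_\gamma\,\frac{\mathrm d\gamma}{\gamma}\,.
\end{align}
Applied to $\sigma+b\Delta$ and $\sigma$ with $0<b<1$, it gives $D(\sigma+b\Delta\|\sigma)=\int_0^\infty b^2E_\gamma/(1-b+b\gamma)\dd\gamma$. We differentiate twice in $b$ and use $\frac{\log x-\log y}{x-y}=\int_0^1\frac{\mathrm du}{ux+(1-u)y}$. This recovers Frenkel's expression for the second derivative of the entropy,
\begin{align}\label{eq:bkm}
\int_0^1\langle\Delta,A_{\sigma+b\Delta,u}^{-1}\Delta\rangle\dd u=\int_0^\infty\frac{2E_\gamma}{(1-b+b\gamma)^3}\dd\gamma\,.
\end{align}
Taking $b=\frac13$, we find that the remainder is
\begin{align}\label{eq:L}
L(\rho\|\sigma):=D(\rho\|\sigma)-\int_0^{1/2}\chi_u\dd u=\int_0^\infty\nu(\gamma)E_\gamma\dd\gamma\,,
\end{align}
with the non-negative weight
\begin{align}
\nu(\gamma)=\frac1\gamma-\frac{27}{(\gamma+2)^3}=\frac{(\gamma-1)^2(\gamma+8)}{\gamma(\gamma+2)^3}\,.
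\end{align}
Thus $L$ is non-negative and does not increase under measurements. For probability distributions, \eqref{eq:L} reads
\begin{align}\label{eq:classical}
D(P\|Q)=L(P\|Q)+\frac32\sum_x\frac{(P(x)-Q(x))^2}{P(x)+2Q(x)}\,.
\end{align}

\begin{lemma}\label{lm:chi}
For states $\rho$ and $\sigma>0$, $u\in(0,1)$ and $\theta\in(0,1]$, we have
\begin{align}
\chi_u\le\min\Big\{\frac92,\ \frac{\kappa}{2u(1-u)}\Big\}\qquad\text{and}\qquad
\int_0^{1/2}(\chi_u-\theta)_+\dd u\le\frac\kappa2\log\frac9\theta\,.
\end{align}
\end{lemma}

\begin{proof}
For a state $\tau$, Cauchy--Schwarz gives $\langle a,A_{\tau,u}a\rangle\ge|\tr[\tau a]|^2$. By~\eqref{eq:moments}, therefore,
$\chi_u\ge\frac13(\frac23\chi_u)^2+\frac23(\frac13\chi_u)^2=\frac29\chi_u^2$, which yields $\chi_u\le\frac92$.

For $x,y>0$ we have
\begin{align}
\frac{1}{ux+(1-u)y}+\frac{1}{(1-u)x+uy}=\frac{x+y}{u(1-u)(x+y)^2+(1-2u)^2xy}\le\frac{1}{u(1-u)(x+y)}\,.
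\end{align}
Symmetrizing the sum in~\eqref{eq:chi} thus gives $\chi_u\le\chi_{1/2}/(4u(1-u))$. The operator $a_{1/2}$ is Hermitian. Let $P,Q$ be the statistics of a measurement in its eigenbasis. Maximizing the last expression in~\eqref{eq:chi} over operators diagonal in that basis, and using~\eqref{eq:classical}, we get
\begin{align}
\chi_{1/2}=3\sum_x\frac{(P(x)-Q(x))^2}{P(x)+2Q(x)}\le2D(P\|Q)\le2\kappa\,.
\end{align}
This proves the first claim. It implies $\chi_u\le\min\{\frac92,\frac{\kappa}{2u}\}+\frac{\kappa}{2(1-u)}$. Integrating the first term over its level sets, we bound the integral in the second claim by
$\int_\theta^{9/2}\frac{\kappa}{2y}\dd y+\frac\kappa2\log2=\frac\kappa2\log\frac9\theta$.
\end{proof}

The choice $\theta=\min\{\kappa,1\}$ gives a bound that we will need later:
\begin{align}\label{eq:total}
\int_0^{1/2}\chi_u\dd u\le\frac\kappa2\Big(1+\log\frac{9}{\min\{\kappa,1\}}\Big)\,.
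\end{align}

\begin{lemma}\label{lm:L}
For states $\rho$ and $\sigma>0$, we have
\begin{align}
\DM(\rho\|\sigma)+\tfrac94\log F(\rho,\sigma)\le L(\rho\|\sigma)\le\tfrac52\DM(\rho\|\sigma)\,.
\end{align}
\end{lemma}

\begin{proof}
Let $P,Q$ come from any measurement. Since $(\sqrt p+\sqrt q)^2\le\frac32(p+2q)$, the last term of~\eqref{eq:classical} is at most
\begin{align}
\frac94\sum_x\Big(\sqrt{P(x)}-\sqrt{Q(x)}\Big)^2\le\frac92\big(1-\sqrt F\big)\le-\frac94\log F\,.
\end{align}
Together with $L(P\|Q)\le L(\rho\|\sigma)$, this proves the first inequality.

For the second, we split the integral in~\eqref{eq:L} at $\gamma=\frac92$. Let $p$ and $q$ be the probabilities, under $\rho$ and $\sigma$, of the projector that attains $E_\gamma$. Then
\begin{align}\label{eq:Ebound}
|\gamma-1|\,E_\gamma=(\gamma-1)(p-\gamma q)=\gamma(\sqrt p-\sqrt q)^2-(\sqrt p-\gamma\sqrt q)^2\le\gamma\kappa\,,
\end{align}
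because $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\le D(P\|Q)$. With $z=\gamma+2$, an antiderivative of $(\gamma-1)(\gamma+8)/(\gamma+2)^3$ is $\log z-3/z+9/z^2$. Hence
\begin{align}\label{eq:near}
\int_0^{9/2}\nu(\gamma)E_\gamma\dd\gamma\le\kappa\Big(\log\frac{13}9+\frac34-\frac6{13}+\frac{36}{169}\Big)\le0.9\,\kappa\,.
\end{align}

For large $\gamma$ we combine the tests at all scales into one trial operator. For $j\ge0$, let $\gamma_j=3^{j+1}/\log2$ and let $\Pi_j$ project onto the support of $(\rho-\gamma_j\sigma)_+$. The sum $W=\sum_j3^{j+1}\Pi_j$ is finite. We use the identity
\begin{align}\label{eq:log}
\log(1+W)=\int_1^\infty\frac{W}{W+s}\,\frac{\mathrm ds}{s}\,.
\end{align}
As $x\mapsto x/(x+s)$ is operator monotone, we may replace $W$ by $3^{j+1}\Pi_j$ for $s\in[3^j,3^{j+1}]$ to obtain a lower bound. This gives $\log(1+W)\ge\log2\sum_j\Pi_j$. Choosing $\omega=1+W$ in~\eqref{eq:var}, we find $\kappa\ge\log2\sum_jE_{\gamma_j}$. Now $\gamma_0<\frac92$, $\nu(\gamma)\le1/\gamma$, and $E_\gamma$ is non-increasing for $\gamma\ge1$. Therefore
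\begin{align}
\int_{9/2}^\infty\nu(\gamma)E_\gamma\dd\gamma\le\log3\sum_jE_{\gamma_j}\le\frac{\log3}{\log2}\,\kappa\le1.6\,\kappa\,.
\end{align}
Adding~\eqref{eq:near} finishes the proof.
\end{proof}

\subsection{Tensor Products}

Consider pairs of states $\rho_i\ll\sigma_i$ for $i=1,\dots,k$, possibly of different dimensions. We denote their associated quantities by $\kappa_i$, $\chi_{i,u}$ and $a_{i,u}$, and set $K=\sum_i\kappa_i$.

\begin{prop}\label{pr:tensor}
For states $\rho_i\ll\sigma_i$ and every probability vector $(\theta_1,\dots,\theta_k)$, we have
\begin{align}
\DM\Big(\bigotimes_i\rho_i\Big\|\bigotimes_i\sigma_i\Big)\le\sum_i\int_0^{1/2}(\chi_{i,u}-\theta_i)_+\dd u+5.2\,K\,.
\end{align}
\end{prop}

\begin{proof}
Let $\rho,\sigma,\Delta,\mu,\chi_u$ refer to the product pair. Fix $u\in(0,\frac12]$, and put $y_i=\min\{\chi_{i,u},\theta_i\}$ and $y=\sum_iy_i$. We insert
\begin{align}
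a=\sum_i\frac{y_i}{\chi_{i,u}}\,a_{i,u}
\end{align}
into~\eqref{eq:chi}, where $a_{i,u}$ acts on the $i$-th system and terms with $\chi_{i,u}=0$ are omitted. By~\eqref{eq:moments}, $\tr[\Delta a]=y$. In $\langle a,A_{\mu,u}a\rangle$, the $i$-th diagonal term is $y_i^2/\chi_{i,u}\le y_i$. Since $\rho$ and $\sigma$ are product states, the term for $i\ne j$ is $(\frac13\cdot\frac49+\frac23\cdot\frac19)y_iy_j=\frac29y_iy_j$. Hence $\chi_u\ge y-\frac29y^2$, that is,
\begin{align}\label{eq:defect}
\sum_i\chi_{i,u}-\chi_u\le\sum_i(\chi_{i,u}-\theta_i)_++\frac29y^2\,.
\end{align}
Lemma~\ref{lm:chi} gives $y\le\min\{1,K/u\}$, so $\int_0^{1/2}y^2\dd u\le2K$.

By Lemma~\ref{lm:L}, \eqref{eq:fid}, and the additivity of $D$ and $\log F$,
\begin{align}
\DM(\rho\|\sigma)\le L(\rho\|\sigma)+\frac94K=\sum_iL(\rho_i\|\sigma_i)+\int_0^{1/2}\Big(\sum_i\chi_{i,u}-\chi_u\Big)\mathrm du+\frac94K\,.
\end{align}
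We bound the first sum by Lemma~\ref{lm:L} and the integral by~\eqref{eq:defect}. The claim follows since $\frac52+\frac49+\frac94<5.2$.
\end{proof}

\begin{theorem}\label{th:reverse}
Let $\rho_i\ll\sigma_i$ be states, $\kappa_i=\DM(\rho_i\|\sigma_i)$ and $K=\sum_{i=1}^k\kappa_i$. Then, we have
\begin{align}
K\le\DM\Big(\bigotimes_i\rho_i\Big\|\bigotimes_i\sigma_i\Big)\le\frac12\sum_{i:\,\kappa_i>0}\kappa_i\log\frac K{\kappa_i}+7K\le\Big(\frac12\log k+7\Big)K\,.
\end{align}
In particular, $G_k\le\frac12\log k+7$ for all $k$.
\end{theorem}

\begin{proof}
The first inequality is superadditivity, and the case $K=0$ is trivial. Otherwise, choose $\theta_i=\kappa_i/K$ in Proposition~\ref{pr:tensor}. Pairs with $\kappa_i=0$ contribute nothing. For the others we apply Lemma~\ref{lm:chi} and note that $5.2+\log3<7$. The last inequality holds because the Shannon entropy of $\theta$ is at most $\log k$.
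\end{proof}

Thus $R_k\ge gR_1>0$ requires $k\ge e^{2g-14}$, for every pair $\rho\ll\sigma$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Achievability of the Logarithmic Gain}

Let $X$ and $Z$ be Pauli matrices. For $t>0$, consider the qubit states
\begin{align}\label{eq:qubit}
\rho_t=\frac12\Big(1+\tanh t\,X+\frac1{\cosh t}\,Z\Big)\,,\qquad\sigma_t=\frac12\Big(1+\frac t{\sinh t}\,Z\Big)\,.
\end{align}

\begin{prop}\label{pr:qubit}
We have $\DM(\rho_t\|\sigma_t)=t\tanh t-\log\cosh t$, and for every $k$,
\begin{align}
G_k\ge\liminf_{t\to0}\frac{R_k(\rho_t\|\sigma_t)}{\DM(\rho_t\|\sigma_t)}\ge\frac12\log(3k)-\frac13\,.
\end{align}
\end{prop}

The measurement in the proof collects the weak signals of all copies in one collective excitation. It is a qubit version of a concentration technique familiar from testing Gaussian states~\cite{kumagai}.

\begin{proof}
Let $\omega=e^{tX}/\cosh t$, with eigenvalues $\omega_\pm=1\pm\tanh t$. In the eigenbasis of $X$, the state $\rho_t$ has diagonal entries $\omega_\pm/2$ and off-diagonal entries $1/(2\cosh t)$. The Fr\'echet derivative of the logarithm at $\omega$ multiplies the former by $1/\omega_\pm$ and the latter by $(\log\omega_+-\log\omega_-)/(\omega_+-\omega_-)=t/\tanh t$. It therefore maps $\rho_t$ to $\sigma_t$. So $\omega$ is a stationary point of the concave objective in~\eqref{eq:var}, and evaluating the objective gives the first claim.

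The state $\rho_t$ is pure, with vector $\sqrt{1-\eps}\ket0+\sqrt\eps\ket1$, and $\sigma_t=\operatorname{diag}(1-\delta,\delta)$. As $t\to0$,
\begin{align}
\eps\sim\frac{t^2}4\,,\qquad\delta\sim\frac\eps3\,,\qquad\DM(\rho_t\|\sigma_t)\sim2\eps\,.
\end{align}
On $k$ copies we use three outcomes: the vector $\ket0^{\otimes k}$, the uniform superposition of the $k$ strings of weight one, and the rest. The first has probabilities $(1-\eps)^k$ and $(1-\delta)^k$, and contributes $-\frac23k\eps+o(\eps)$ to $D(P\|Q)$. The second has probabilities $k\eps(1-\eps)^{k-1}$ and $\delta(1-\delta)^{k-1}$, and contributes $k\eps\log(3k)+o(\eps)$. The third has probability $p=O(\eps^2)$ under $\rho_t^{\otimes k}$, and contributes at least $p\log p=o(\eps)$. Dividing by $k\DM(\rho_t\|\sigma_t)\sim2k\eps$ gives the result.
\end{proof}

For fixed $\sigma>0$, the function $\DM(\cdot\|\sigma)$ is continuous. The same gain is therefore approached by states of full support.

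%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Exact Asymptotics of the Gain}

We now show that for large $k$ no pair, in any dimension, improves on~\eqref{eq:qubit} by more than $o(1)$. We use Uhlmann's theorem for the measured relative entropy, due to Fang, Fawzi and Fawzi~\cite[Cor.~4]{fffuhlmann}. It states that for all states $\rho_{AB}$ and $\sigma_A$ there is an extension $\sigma_{AB}$ of $\sigma_A$ with
\begin{align}\label{eq:uhlmann}
\DM(\rho_{AB}\|\sigma_{AB})=\DM(\rho_A\|\sigma_A)\,.
\end{align}
Passing to extensions cannot decrease $R_k$. Hence the supremum defining $G_k$ can be restricted to pure $\rho$.

For an unnormalized vector $v$ and a positive definite operator $\Sigma$, let $\DM(v\|\Sigma)$ be the supremum of $D(P\|Q)$ with $P(x)=\bra vM(x)\ket v$ and $Q(x)=\tr[M(x)\Sigma]$. For $c>0$ we have $\DM(v\|c\Sigma)=\DM(v\|\Sigma)-\|v\|^2\log c$. Data processing gives
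\begin{align}\label{eq:dpi}
\DM(v\|\Sigma)\le\|v\|^2\log\|v\|^2-\bra v\log\Sigma\ket v\,.
\end{align}
We also use the non-negative, homogeneous function
\begin{align}\label{eq:Phi}
\Phi(p,q):=p\log\frac pq-p+q=\sup_{h\in\mathbb R}\ hp-(e^h-1)q\,.
\end{align}
The next lemma says that a dominant eigenvector of $\Sigma$ can be measured first at little cost.

\begin{lemma}\label{lm:peel}
For every $\eta>0$ there is a constant $c_\eta$, independent of the dimension, with the following property. Let $v=\sqrt\pi\ket0\oplus v'$ and $\Sigma=\lambda\proj0\oplus\Sigma'$, where $\pi,\lambda>0$ and $\Sigma'>0$. Then, we have
\begin{align}
\DM(v\|\Sigma)\le\pi\log\frac\pi\lambda+\DM(v'\|\Sigma')+\eta\|v'\|^2+c_\eta\frac\pi\lambda\tr\Sigma'\,.
\end{align}
\end{lemma}

\begin{proof}
Rescaling $\Sigma$ shifts both sides equally, so we may assume $\lambda=\pi$. Fix a POVM and an outcome $x$, and define $a,b,r\ge0$ by
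\begin{align}
a^2=\pi\bra0M(x)\ket0\,,\qquad b^2=\bra{v'}M(x)\ket{v'}\,,\qquad r=\tr[M(x)\Sigma']\,.
\end{align}
Then $Q(x)=a^2+r$ and $|P(x)-a^2-b^2|\le2ab$. For $h\ne0$, maximizing over $a$ gives
\begin{align}
hP(x)-(e^h-1)Q(x)&\le hb^2+2|h|ab-(e^h-1-h)a^2-(e^h-1)r\nonumber\\
&\le g(h)b^2-(e^h-1)r\,,\qquad g(h):=h+\frac{h^2}{e^h-1-h}\,.\label{eq:scalar}
\end{align}
The function $g$ extends continuously to $h=0$, tends to $1$ as $h\to-\infty$, and satisfies $g(h)-h\to0$ as $h\to\infty$. So there is a constant $c_\eta$ with $e^{g(h)-\eta}\le e^h+c_\eta$ for all $h$. Writing $h'=g(h)-\eta$, we bound~\eqref{eq:scalar} by $h'b^2-e^{h'}r+\eta b^2+(c_\eta+1)r$. Taking suprema, we obtain
\begin{align}
\Phi(P(x),Q(x))\le b^2\log\frac{b^2}r-b^2+\eta b^2+(c_\eta+1)r\,.
\end{align}
(If $r=0$, then $b=0$ and both sides vanish.) The left-hand side sums over $x$ to $D(P\|Q)-\|v'\|^2+\tr\Sigma'$. The terms $b^2\log(b^2/r)$ sum to at most $\DM(v'\|\Sigma')$. This gives the claim.
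\end{proof}

\begin{theorem}\label{th:exact}
As $k\to\infty$, we have
\begin{align}
G_k=\frac12\log(3k)-\frac13+o(1)\,.
\end{align}
\end{theorem}

\begin{proof}
Proposition~\ref{pr:qubit} gives the lower bound. For the upper bound, choose for each $k$ a pure state $\psi$ and a state $\sigma>0$ with $\kappa>0$ and $R_k/\kappa\ge G_k-\frac1k$. This is possible by Theorem~\ref{th:reverse} and~\eqref{eq:uhlmann}. All asymptotic notation refers to $k\to\infty$ along this sequence, whose dimensions may grow. For large $k$, Proposition~\ref{pr:qubit} gives
\begin{align}\label{eq:nearopt}
R_k\ge\frac\kappa2\log k\,.
\end{align}
We show that this forces the pair to resemble~\eqref{eq:qubit}, and then evaluate its rate.

\emph{Step 1: single-copy estimates.} By~\eqref{eq:L}, \eqref{eq:total} and Lemma~\ref{lm:L},
\begin{align}
R_k\le D(\psi\|\sigma)\le\kappa\Big(3+\frac12\log\frac9{\min\{\kappa,1\}}\Big)\,.
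\end{align}
So~\eqref{eq:nearopt} implies $\kappa=O(1/k)$. Write $\sigma=\sum_js_j\proj j$ with $s_0\ge s_1\ge\dots$, and choose phases so that $\psi=\sum_j\sqrt{p_j}\ket j$. Put $\eps=1-p_0$ and $\delta=1-s_0$. By~\eqref{eq:fid},
\begin{align}
1-\kappa\le\bra\psi\sigma\ket\psi\le\min\{1-\delta,\ 1-\eps+\eps\delta\}\,,
\end{align}
whence $\eps,\delta=O(\kappa)$. For large $k$ we have $\eps>0$, since commuting states have $R_k=\kappa$. Write $\psi=\sqrt{1-\eps}\ket0+\sqrt\eps\ket\xi$. The observable $\ket0\bra\xi+\ket\xi\bra0$ has norm one, mean $2\sqrt{\eps(1-\eps)}$ in $\psi$, and mean zero in $\sigma$. Pinsker's inequality therefore gives
\begin{align}\label{eq:pinsker}
\kappa\ge2\eps(1-\eps)\,.
\end{align}

For a set $J$ of indices, let $w_J=\sum_{j\in J}p_j$ and $\beta_J=\sum_{j\in J}p_j\log(w_J/s_j)$, with $\beta_J=0$ if $w_J=0$. Denote the objective in~\eqref{eq:var} by $f$. We claim that
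\begin{align}\label{eq:bin}
\beta_J\le2\big(\kappa-f(\omega')\big)+8w_J
\end{align}
for every $\omega'>0$ that acts as the identity on all $\ket j$ with $j\in J$.

To see this, assume $w_J>0$. For integers $m\ge0$, let $J_m$ consist of the $j\in J$ with $w_Je^{-m-1}<s_j\le w_Je^{-m}$. Let $v_m$ be the normalization of $\sum_{j\in J_m}\sqrt{p_j}\ket j$, omitting zero vectors, and set $\omega=1+\sum_m(e^{m/2}-1)\proj{v_m}$. Indices with $s_j>w_J$ make non-positive contributions to $\beta_J$, so
\begin{align}
f(\omega)\ge\sum_m\frac m2w_{J_m}-\sum_mw_Je^{-m/2}\ge\frac12(\beta_J-w_J)-3w_J\,.
\end{align}
The operators $\omega-1$ and $\omega'-1$ have orthogonal supports. Hence $f(\omega)+f(\omega')=f(\omega\omega')\le\kappa$, which proves~\eqref{eq:bin}.

Let $\beta$ denote $\beta_J$ for $J=\{j\ge1\}$. Taking $\omega'=1$ gives $\beta\le2\kappa+8\eps=O(\kappa)$. Moreover, $D(\psi\|\sigma)=-p_0\log s_0+\beta+\eps\log\frac1\eps$. In terms of $S:=k\eps=O(1)$, this implies
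\begin{align}\label{eq:kD}
kD(\psi\|\sigma)-S\log\frac1S\le k\big(\eps\log k+\beta+\delta+O(\delta^2)\big)\,.
\end{align}

\emph{Step 2: a first bound on $k$ copies.} The symmetric subspace contains $\Psi=\psi^{\otimes k}$ and is invariant under $\sigma^{\otimes k}$. Let $\Sigma$ be the restriction of $\sigma^{\otimes k}$ to it. Since $\sigma^{\otimes k}\ge\Sigma\oplus0$, we have $kR_k\le\DM(\Psi\|\Sigma)$.

The operator $\Sigma$ is diagonal in the occupation number basis, with eigenvalues $s_0^k\prod_{j\ge1}x_j^{n_j}$, where $x_j=s_j/s_0$. Consider the basis vector with no excitation and the one with a single excitation in level $1$. Their eigenvalues and their weights in $\Psi$ are
\begin{align}
\lambda_0=s_0^k\,,\quad\pi_0=p_0^k\,,\qquad\lambda_1=\lambda_0x_1\,,\quad\pi_1=kp_0^{k-1}p_1\,.
\end{align}
With $x=\sum_{j\ge1}x_j=\delta/s_0$, we have for large $k$
\begin{align}\label{eq:trace}
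\tr\Sigma\le\lambda_0\prod_{j\ge1}\frac1{1-x_j}\le\frac{\lambda_0}{1-x}\,,\qquad S-\frac{S^2}2\le1-\pi_0\le S\,.
\end{align}
Apply Lemma~\ref{lm:peel} with $\eta=1$ to the first basis vector, and~\eqref{eq:dpi} to what remains. With $H$ the Shannon entropy, this yields
\begin{align}
kR_k\le kD(\psi\|\sigma)-H(\pi_0,1-\pi_0)+S+O(\delta)\,.
\end{align}
We have $H(\pi_0,1-\pi_0)\ge S\log\frac1S-S$. Indeed, this is trivial for $S\ge1$, and for $S<1$ the entropy is at least $(S-S^2/2)\log\frac1S$. So~\eqref{eq:kD} gives $R_k\le\eps\log k+O(\kappa)$. Comparing with~\eqref{eq:nearopt} and~\eqref{eq:pinsker}, we conclude that
\begin{align}\label{eq:two}
\kappa=(2+o(1))\,\eps\,.
\end{align}

\emph{Step 3: reduction to one excited level.} Let $r=\bra\xi\sigma\ket\xi$, so that $r\le s_1\le\delta=O(\eps)$. Consider any subsequence on which $r/\eps\to z$ and $(\delta-r)/\eps\to y\ge0$. Fix a real $a\ne0$. We measure three outcomes: the line spanned by $a\sqrt\eps\ket0+\ket\xi$, the orthogonal complement of $\operatorname{span}\{\ket0,\ket\xi\}$, and the rest. After division by $\eps$, the probabilities of the first outcome tend to $(a+1)^2$ and $a^2+z$. Those of the second tend to $0$ and $y$. Since $D(P\|Q)$ is the sum of the non-negative terms $\Phi$ over all outcomes, \eqref{eq:two} implies
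\begin{align}
\Phi\big((a+1)^2,a^2+z\big)+y\le2\qquad\text{for all }a\ne0\,.
\end{align}
The expansion $\Phi(q+t,q)=\frac{t^2}{2q}-\frac{t^3}{6q^2}+O(t^4/q^3)$ gives
\begin{align}\label{eq:expand}
\Phi\big((a+1)^2,a^2+z\big)=2+\frac{2/3-2z}a+O(a^{-2})\qquad\text{as }a\to\pm\infty\,.
\end{align}
Hence $y=0$, and, as both signs of $a$ are allowed, $z=\frac13$. This holds on every such subsequence. Using also $r\le\frac{p_1}\eps s_1+(\delta-s_1)$, we obtain
\begin{align}\label{eq:rigid}
s_1=\Big(\frac13+o(1)\Big)\eps\,,\qquad\delta=\Big(\frac13+o(1)\Big)\eps\,,\qquad p_1=(1-o(1))\,\eps\,.
\end{align}

Now take $J=\{j\ge2\}$, for which $w_J=o(\eps)$. For $a>0$, let $\Pi$ project onto the line spanned by $a\sqrt\eps\ket0+\ket1$, and let $\omega'=e^{h\Pi}$ with $h$ optimal in~\eqref{eq:Phi}. By~\eqref{eq:rigid}, $f(\omega')/\eps\to\Phi((a+1)^2,a^2+\frac13)$. By~\eqref{eq:expand}, this limit is arbitrarily close to $2$ for large $a$. Thus~\eqref{eq:bin} and~\eqref{eq:two} give $\limsup\beta_J/\eps\le0$, and
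\begin{align}\label{eq:beta}
\beta=p_1\log\frac\eps{s_1}+\beta_J+w_J\log\frac\eps{w_J}\le(\log3+o(1))\,\eps\,.
\end{align}

\emph{Step 4: the sharp bound on $k$ copies.} We apply Lemma~\ref{lm:peel} successively to the two basis vectors of Step 2, and~\eqref{eq:dpi} to what remains. By~\eqref{eq:trace}, the error terms add up to at most
\begin{align}
2\eta S+c_\eta\frac x{1-x}+c_\eta S\Big(\frac{x}{x_1(1-x)}-1\Big)\,.
\end{align}
By~\eqref{eq:rigid}, $x=O(S/k)$ and $x/x_1\to1$. As $\eta>0$ is arbitrary, we get, with $\pi_2=1-\pi_0-\pi_1$,
\begin{align}\label{eq:second}
kR_k\le kD(\psi\|\sigma)-H(\pi_0,\pi_1,\pi_2)+o(S)\,.
\end{align}
We claim that
\begin{align}\label{eq:entropy}
H(\pi_0,\pi_1,\pi_2)\ge S\log\frac1S+S-o(S)\,.
\end{align}
Since $S$ is bounded, it suffices to check this on subsequences with $S\to S_*$. If $S_*=0$, then $-\pi_0\log\pi_0=S+o(S)$, and by~\eqref{eq:trace} the other two terms sum to at least $(S-S^2/2)\log\frac1S$. If $S_*>0$, let $q_n=e^{-S_*}S_*^n/n!$ and $\bar q=\sum_{n\ge2}q_n$. Then $(\pi_0,\pi_1,\pi_2)\to(q_0,q_1,\bar q)$, and
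\begin{align}
S_*\log\frac1{S_*}+S_*=-\sum_{n\ge0}q_n\log(n!\,q_n)\le H(q_0,q_1,\bar q)\,.
\end{align}
Here we applied the log-sum inequality to the terms with $n\ge2$, using $\sum_{n\ge2}1/n!<1$. This proves~\eqref{eq:entropy}.

Combining~\eqref{eq:kD} with~\eqref{eq:rigid}, \eqref{eq:beta}, \eqref{eq:second} and~\eqref{eq:entropy}, we arrive at
\begin{align}
R_k\le\eps\log k+\beta+\delta-\eps+o(\eps)\le\eps\Big(\log(3k)-\frac23+o(1)\Big)\,.
\end{align}
Finally, \eqref{eq:pinsker} gives $\eps/\kappa\le\frac12+O(1/k)$. The theorem follows from $G_k\le R_k/\kappa+\frac1k$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Individual Pairs and Recovery}\label{sec:further}

\subsection{A Single-Letter Expression}

The upper bound of Proposition~\ref{pr:tensor} is accurate for every pair of states, and not only in the worst case. With $\chi_u$ as in~\eqref{eq:chi}, define
\begin{align}
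I_k(\rho\|\sigma):=\int_0^{1/2}\Big(\chi_u-\frac1k\Big)_+\mathrm du\,.
\end{align}
Evaluating it takes one diagonalization of $\rho+2\sigma$ and a scalar integral. The number of copies enters only as a threshold.

\begin{theorem}\label{th:formula}
Let $\rho\ll\sigma$ be distinct states and $\kappa=\DM(\rho\|\sigma)$. For every $k$, we have
\begin{align}
I_k-\kappa\Big(30+3\log\Big(1+\frac{I_k}\kappa\Big)\Big)\le R_k\le I_k+6\kappa\,.
\end{align}
\end{theorem}

The upper bound is Proposition~\ref{pr:tensor} with $\theta_i=1/k$. The lower bound is proved in Appendix~\ref{app:lower}. Since also $R_k\ge\kappa$, the rate $R_k$ agrees with $\kappa+I_k$ up to universal constant factors. Moreover, $R_k/I_k\to1$ along any sequence of pairs and block lengths for which the gain $R_k/\kappa$ diverges.

\subsection{Measured Relative Entropy of Recovery}

For states $\rho_{AD}$ and $\sigma_{AE}$ with $\sigma_A>0$, the measured relative entropy of recovery~\cite{bhos,bft} is
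\begin{align}
D^{\M,\rec}(\rho_{AD}\|\sigma_{AE}):=\min_{\Gamma_{E\to D}}\DM\big(\rho_{AD}\big\|(\mathcal I_A\otimes\Gamma_{E\to D})(\sigma_{AE})\big)\,,
\end{align}
where $\Gamma$ ranges over quantum channels.

\begin{cor}
For $k$ such pairs $(\rho_i,\sigma_i)$, we have
\begin{align}
\sum_iD^{\M,\rec}(\rho_i\|\sigma_i)\le D^{\M,\rec}\Big(\bigotimes_i\rho_i\Big\|\bigotimes_i\sigma_i\Big)\le\Big(\frac12\log k+7\Big)\sum_iD^{\M,\rec}(\rho_i\|\sigma_i)\,.
\end{align}
For $k$ identical pairs, the smallest factor for which the upper bound always holds is $G_k$.
\end{cor}

\begin{proof}
The lower bound is~\cite[Prop.~9]{bft}. For the upper bounds, use the tensor product of optimal channels and apply Theorem~\ref{th:reverse} or the definition of $G_k$. If $D$ and $E$ are trivial, then $D^{\M,\rec}=\DM$, so $G_k$ cannot be lowered.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}

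Joint measurements on $k$ copies raise the measured relative entropy per copy by a factor of at most $\frac12\log(3k)-\frac13+o(1)$, uniformly over all finite dimensions, and qubits show that this is sharp. For non-identical pairs the best factor is $\frac12\log k+O(1)$. For an individual pair, the gain is described by a truncated integral of $\chi^2$-divergences.

We have not determined $G_k$ exactly for any fixed $k\ge2$, nor the additive constant for non-identical pairs. It would also be interesting to know how large the gain can be when the restriction to blocks of $k$ copies is replaced by a bound on the quantum memory carried from one copy to the next.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section{Proof of the Lower Bound in Theorem~\ref{th:formula}}\label{app:lower}

We build a trial operator for~\eqref{eq:var} from sums of the maximizers $a_u$. Their second moments are known under $\mu$, but we need them under $\rho$. The difference is controlled by $e_u:=\langle a_u,A_{\Delta,u}a_u\rangle$.

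\begin{lemma}\label{lm:third}
For states $\rho$ and $\sigma>0$, we have $\int_0^1|e_u|\dd u\le21\kappa$.
\end{lemma}

\begin{proof}
On the Hilbert--Schmidt space, consider the self-adjoint operator $T_u=A_{\mu,u}^{-1/2}A_{\Delta,u}A_{\mu,u}^{-1/2}$ and the unit vector $\phi_u=A_{\mu,u}^{1/2}(1)$. Since $A_{\rho,u}$ and $A_{\sigma,u}$ are positive semidefinite, the spectrum of $T_u$ lies in $[-\frac32,3]$. From $A_{\mu,u}^{-1/2}\Delta=T_u\phi_u$ we get, for small $|s|$,
\begin{align}
e_u=\langle\phi_u,T_u^3\phi_u\rangle\,,\qquad\langle\Delta,A_{\mu+s\Delta,u}^{-1}\Delta\rangle=\langle\phi_u,T_u^2(1+sT_u)^{-1}\phi_u\rangle\,.
\end{align}
Thus~\eqref{eq:bkm} with $b=\frac13+s$ says that the identity
\begin{align}\label{eq:spectral}
\int_0^1\langle\phi_u,g(T_u)\phi_u\rangle\dd u=\int_0^\infty g''\Big(\frac{3(\gamma-1)}{\gamma+2}\Big)\frac{27E_\gamma}{(\gamma+2)^3}\dd\gamma
\end{align}
holds for $g(x)=x^2/(1+sx)$. Expanding in $s$ shows that it holds for $g(x)=x^n$ with $n\ge2$. Approximating $g''$ uniformly by polynomials on $[-\frac32,3]$ extends it to $g(x)=|x|^3$. With~\eqref{eq:Ebound}, we conclude that
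\begin{align}
\int_0^1|e_u|\dd u\le486\int_0^\infty\frac{|\gamma-1|E_\gamma}{(\gamma+2)^4}\dd\gamma\le486\,\kappa\int_0^\infty\frac{\gamma\dd\gamma}{(\gamma+2)^4}=\frac{81}4\kappa\,.
\end{align}
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:formula}]
The bound is trivial if $I_k\le10\kappa$, so assume $\eta:=\kappa/I_k<\frac1{10}$. Then~\eqref{eq:total} forces $\kappa<9e^{-19}$, and in turn $I_k<1$. Hence $N:=\lfloor\eta/\kappa\rfloor\ge1$. Split the $k$ copies into $\lceil k/N\rceil$ blocks whose sizes differ by at most one. Each block size $n$ satisfies
\begin{align}\label{eq:block}
n\kappa\le\eta\,,\qquad\text{and either}\quad n=k\quad\text{or}\quad n\ge\max\{1,\lfloor N/2\rfloor\}\ge\frac\eta{4\kappa}\,.
\end{align}
By superadditivity, it suffices to prove the claimed lower bound for each such $R_n$.

By~\eqref{eq:chi}, $\chi_u$ is convex and symmetric about $u=\frac12$, and $u\chi_u$ is increasing. If $\chi_u$ were constant we would have $I_k\le\kappa$. So it is strictly convex and strictly decreasing on $[0,\frac12]$, where $-u\chi_u'\le\chi_u$. Let $u(y)$ be the length of $\{u\in[0,\frac12]:\chi_u>y\}$. Using Lemma~\ref{lm:chi}, we have
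\begin{align}\label{eq:levels}
I_k=\int_{1/k}^\infty u(y)\dd y\,,\qquad u(y)\le\min\Big\{\frac12,\frac\kappa y\Big\}\,.
\end{align}
If $y>2\kappa$ and $u=u(y)>0$, then $\chi_u=y$. In that case, let $B$ be the sum over the $n$ copies of $a_u+y/3$. By~\eqref{eq:moments}, each summand has mean $y$ in $\rho$ and mean zero in $\sigma$. Furthermore, $\tr[\sigma a_u^\dagger a_u]\le\frac32\tr[\mu a_u^\dagger a_u]\le3y$ and $u\tr[\rho a_ua_u^\dagger]\le\langle a_u,A_{\rho,u}a_u\rangle\le y+|e_u|$. Since variances add on product states,
\begin{align}\label{eq:B}
\tr[\rho^{\otimes n}B]=ny\,,\quad\tr[\sigma^{\otimes n}B^\dagger B]\le3ny\,,\quad\tr[\rho^{\otimes n}BB^\dagger]\le\frac nu\big(y+|e_u|\big)+n^2y^2\,.
\end{align}

Fix $t\in[0,1)$. For integers $j\ge1$, put $y_j=e^{j+t}/(n\eta^2)>2\kappa$ and $u_j=u(y_j)$. We keep only the finitely many $j$ with $u_j>0$, denote the corresponding operators by $B_j$, and define
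\begin{align}
W=\eta\sum_ju_jB_j^\dagger B_j\,,\qquad\text{so that}\qquad\tr[\sigma^{\otimes n}W]\le3\eta n\sum_ju_jy_j\,.
\end{align}
For $s\in[e^{j-1},e^j]$, let $c=s/(\eta u_j)$. We use operator monotonicity and then complete a square, as in Kosaki's variational expression~\cite{kosaki}:
\begin{align}
\frac W{W+s}\ge B_j^\dagger\big(B_jB_j^\dagger+c\big)^{-1}B_j\ge u_j\big(B_j+B_j^\dagger\big)-u_j^2\big(B_jB_j^\dagger+c\big)\,.
\end{align}
By~\eqref{eq:B}, and since $nu_jy_j\le n\kappa\le\eta$ and $s\le n\eta^2y_j$, this gives
\begin{align}
\tr\Big[\rho^{\otimes n}\frac W{W+s}\Big]&\ge nu_jy_j-nu_j|e_{u_j}|-(nu_jy_j)^2-\frac{u_js}\eta\nonumber\\
&\ge(1-2\eta)nu_jy_j-nu_j|e_{u_j}|\,.
\end{align}
We integrate using~\eqref{eq:log} and choose $\omega=1+W$ in~\eqref{eq:var} to get
\begin{align}
R_n\ge\sum_j\Big((1-5\eta)u_jy_j-u_j|e_{u_j}|\Big)\,.
\end{align}
Averaging over $t$ turns the sum into an integral against $\mathrm dy/y$, starting at $y_*=e/(n\eta^2)\ge1/k$. Under the substitution $y=\chi_u$ we have $u\,|\mathrm dy|/y\le|\mathrm du|$, so by Lemma~\ref{lm:third} the error term contributes at most $21\kappa$. As $5\eta I_k=5\kappa$, we obtain
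\begin{align}
R_n\ge I_k-26\kappa-\int_{1/k}^{y_*}u(y)\dd y\,.
\end{align}
It remains to bound the last integral by~\eqref{eq:levels}. If $n=k$, it is at most $\kappa\log(e/\eta^2)$. Otherwise~\eqref{eq:block} gives $y_*\le4e\kappa/\eta^3$, and it is at most $\kappa+\kappa\log(2e/\eta^3)$. Both are at most $\kappa(3+3\log\frac1\eta)$, and $1/\eta=I_k/\kappa$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
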